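\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.3in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ccS}{\mathscr{S}}
\newcommand{\ccE}{\mathscr{E}}
\newcommand{\lH}{\ell_{\mathrm H}}
\newcommand{\lZ}{\ell_{01}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

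\begin{document}

\title{The Limit of Exact Variable Selection for Every Design:\\ A Tale of One Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact variable selection in the linear model with a fixed design and Gaussian noise of known variance $\sigma^2$. The nonzero coefficients are unknown and are only bounded below in absolute value. \citet{roy} showed that the success of best subset selection (BSS) depends on two geometric complexities of the design. We determine what the \emph{best} selector needs. For every design and every family of candidate supports, the smallest signal strength at which the sign vector can be recovered with expected Hamming loss at most $\delta\le1/4$ lies between $\sigma\ccE/4$ and $300\,\sigma\ccE$. Here $\ccE$ is one explicit complexity, which measures how many sign patterns can produce means in a common small ball. No condition is placed on the eigenvalues, the dimension or the sparsity. The same quantity determines the threshold for recovering the support alone when the family is closed under taking subsets. For the probability of a wrong sign vector, with supports of size at most $s$, the analogous complexity is exact up to a universal constant when $\delta\le\min(1/4,1/s)$, and up to a factor $O(\log\log\log s)$ for all $\delta\le1/4$. BSS can need polynomially more signal than this limit, even when it is given the lower bound on the coefficients. Our selector comes from a minimax theorem, and we make no claim about its computational cost.
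\end{abstract}

\section{Introduction}
\label{sec:intro}

Deciding which covariates belong in a regression model is among the oldest problems in statistics. Suppose that we observe
\begin{equation}
\label{eq:model}
y=X\beta+\sigma\xi,\qquad \xi\sim\mathsf N(0,I_n),
\end{equation}
where $X$ is a \emph{fixed} $n\times p$ matrix, $\sigma>0$ is known, and $\beta$ has at most $s$ nonzero entries. We allow $p\gg n$ and assume nothing about $X$. Exact selection is impossible if the nonzero coefficients can be arbitrarily small, so it is customary to impose the $\beta$-min condition $\abs{\beta_j}\ge a$ on the support. The basic question is how large $a$ must be for the design at hand.

The answer is known for special designs. For orthogonal designs it is of order $\sigma\{(\log p)/n\}^{1/2}$, and even the constant is known \citep{butucea}. Gaussian and well-conditioned designs were treated by \citet{wainwright}, \citet{fletcher} and \citet{aeron}. \citet{jin} found design-dependent Hamming rates for sparse Gram matrices and rare, randomly placed signals. For general dependence, matching bounds have been obtained in the worst case over a class of designs \citep{shen,gaoaragam}, and in that sense best subset selection (BSS) is optimal.

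Individual designs are less well understood. \citet{guo} showed that BSS is consistent once an identifiability margin exceeds a multiple of $\sigma^2(\log p)/n$. \citet{zhangliuyang} gave related sufficient conditions for penalized criteria. \citet{roy} showed that the required margin is modulated by the geometry of the design, through the complexities of the residualized signals and of the spurious projections. These results concern particular procedures, and \citet{klbss} showed that BSS can be improved on some designs by using the $\beta$-min condition. Matrix-dependent upper and lower bounds on the error probability were derived by \citet{tang} for random coefficients. For an arbitrary design and unknown coefficients, one can combine the optimal pairwise tests between convex hypotheses \citep{gjn} by a union bound. This locates the threshold only up to a factor of order $(s\log p)^{1/2}$.

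In this paper we take up the suggestion of \citet{roy} that the geometry of the feature space governs variable selection, and we apply it to the problem itself instead of to one estimator. We find a single geometric quantity that determines the minimax signal strength, up to universal constants, for every design.

Section~\ref{sec:setup} sets up the recovery problem. Section~\ref{sec:complexity} introduces the complexity. Section~\ref{sec:main} gives the sufficient condition, examples, the necessary condition, and a general theorem on convex sets that underlies the sufficiency. All proofs are in the supplementary sections.

\paragraph{Notation.}
We write $[p]=\{1,\dots,p\}$, $\norm\cdot$ for the Euclidean norm, and $d(\cdot,\cdot)$ for the Euclidean distance between points or sets. The $j$th column of $X$ is $X_j$, the submatrix with columns in $S$ is $X_S$, and $\col(X_S)$ is its column space. The vector of ones is $\one$, and $\bar\Phi$ is the standard normal upper tail. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. Throughout, $0<\delta\le1/4$.

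\paragraph{Brief summary of main contributions.}
Each sign pattern $u\in\{-1,0,1\}^p$ has a convex set $\cK_u$ of possible means $X\beta$ at unit signal strength. For a set $\cU$ of patterns, let $r(\cU)$ be the radius of the smallest ball that meets every $\cK_u$, $u\in\cU$. Let $\lH(\cU)$ be the sum of the Hamming distances between members of $\cU$. Theorems~\ref{thm:suff} and~\ref{thm:nec} show that the signal strength needed for expected Hamming loss at most $\delta$ is
\[
a_*\;\asymp\;\sigma\,\max_{\cU}\frac{\sqrt{\log\{\lH(\cU)/\delta\}}}{r(\cU)} .
\]
The lower bound is the familiar argument of Fano type: models that crowd into a small ball cannot be told apart. The main contribution is the converse, which says that \emph{crowding is the only obstruction}. We also treat recovery of the support alone (Corollary~\ref{cor:support}) and the 0-1 loss. For the 0-1 loss, a factor of at most $O(\log\log\log s)$ remains when $\delta$ is not polynomially small in $s$.

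If the nonzero coefficients were known, each model would be a single point, and a union bound for the nearest point would give the converse. With unknown coefficients, each model is a shifted cone of dimension up to $s$. Differences of residual sums of squares can then fluctuate by $\sigma^2\sqrt s$, which can swamp the distances that matter. This is a real limitation of least squares. On the design of Proposition~\ref{prop:bss}, a signal of order $\sigma(s\log s)^{1/2}$ suffices, while BSS needs at least order $\sigma s^{3/4}$, with or without the $\beta$-min constraint. Our proof therefore does not compare fitted models. It uses a Gaussian mixture fitted at a deliberately inflated noise level.

\section{Exact recovery and best subset selection}
\label{sec:setup}

Let $\ccS$ be any family of subsets of $[p]$, each of size at most $s$ and at least one of them nonempty. The main examples are all sets of size exactly $s$, as in \citet{roy}, and all sets of size at most $s$. Grouped and hierarchical families are also allowed. The parameter space is
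\[
\Theta(a):=\{\beta\in\R^p:\ \supp(\beta)\in\ccS,\ \abs{\beta_j}\ge a\text{ for all }j\in\supp(\beta)\}.
\]
There is no upper bound on the coefficients. A \emph{selector} is a measurable map $\hat u:\R^n\to\{-1,0,1\}^p$, which may depend on $X$, $\ccS$, $\sigma$ and $\delta$. We use the Hamming loss and the 0-1 loss,
\[
\lH(u,v):=\#\{j:u_j\ne v_j\},\qquad \lZ(u,v):=\min\{1,\lH(u,v)\}.
\]
For $\ell\in\{\lH,\lZ\}$, the \emph{minimax signal strength} is
\[
a_*(\ell,\delta):=\inf\Big\{a>0:\ \text{some selector has }\sup_{\beta\in\Theta(a)}\E_\beta\,\ell(\hat u,\sgn\beta)\le\delta\Big\},
\]
with $\inf\varnothing=\infty$. A small expected Hamming loss is the notion of exact recovery used, for supports, by \citet{genovese} and \citet{butucea}. It implies that the whole sign vector is correct with probability at least $1-\delta$. Since $\Theta(a)$ shrinks as $a$ grows, a selector that works at one level works at all higher levels.

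BSS returns a support $S\in\ccS$ that minimizes the residual sum of squares $\min_b\norm{y-X_Sb}^2$. \emph{Constrained BSS} minimizes $\norm{y-X\beta}^2$ over $\Theta(a)$, and so it is the maximum likelihood estimator in our model.

\section{Sign cones and one complexity}
\label{sec:complexity}

\subsection{Sign cones}
A \emph{pattern} is a vector $u\in\{-1,0,1\}^p$ with $\supp(u)\in\ccS$. Its \emph{sign cone} is the shifted convex cone
\[
\cK_u:=\{X\beta:\ \beta\in\Theta(1),\ \sgn\beta=u\}.
\]
At signal strength $a$, the possible means under pattern $u$ form the set $a\cK_u$. For a set $\cU$ of patterns, define
\[
r(\cU):=\inf_{x\in\R^n}\max_{u\in\cU}d(x,\cK_u).
\]
For two patterns, $r(\{u,v\})=d(\cK_u,\cK_v)/2$. This resembles the norm of a residualized signal in \citet{roy}, which measures the distance from one fixed mean to the column space of a rival model. Here both means vary, and the rival must also satisfy the $\beta$-min condition.

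\subsection{Complexity of the sign cones}
Write $\ell(\cU):=\sum_{u,v\in\cU}\ell(u,v)$, the sum being over ordered pairs. The complexity of the design is
\begin{equation}
\label{eq:complexity}
\ccE(\ell,\delta):=\max_{\cU:\,\abs\cU\ge2}\frac{\sqrt{\log\{\ell(\cU)/\delta\}}}{r(\cU)}\in(0,\infty].
\end{equation}
For the 0-1 loss, $\ell(\cU)=\abs\cU(\abs\cU-1)$, so \eqref{eq:complexity} compares the logarithm of the number of cones that meet a ball with the squared radius of that ball. The Hamming loss gives extra weight to nearby cones whose patterns differ in many places. The complexity is infinite exactly when two cones are at distance zero.

The definition is in the spirit of the local entropies that govern minimax estimation \citep{birge,neykov}. It counts models instead of points, however, so it carries no charge for the dimension of a model.

\subsection{Complexity and the noise of the oracle}
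If the support $S$ were known, the least squares estimate would have error $\sigma(X_S^\top X_S)^{-1}X_S^\top\xi$. Let $w$ be the smallest number such that
\begin{equation}
\label{eq:w}
\pr\big\{\norm{(X_S^\top X_S)^{-1}X_S^\top\xi}_\infty\le w\big\}\ge\tfrac12\quad\text{for every nonempty }S\in\ccS .
\end{equation}
The complexity controls $w$, so no separate assumption on it will be needed.

\begin{proposition}
\label{prop:oracle}
Suppose that the complexity is finite. Then $X_S$ has full column rank for every nonempty $S\in\ccS$, and
\[
\textup{(a)}\ \ w\le12\,\ccE(\lH,\delta),\qquad
\textup{(b)}\ \ w\lesssim\ccE(\lZ,\delta)\,\log\Big(e+\frac{\log s}{\log(1/\delta)}\Big).
\]
\end{proposition}

\section{The minimax signal strength}
\label{sec:main}

\subsection{Sufficient condition}

\begin{theorem}[Sufficiency]
\label{thm:suff}
In model \eqref{eq:model}, for every design $X$, every family $\ccS$ and every $\delta\in(0,1/4]$,
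\begin{enumerate}[label=\textup{(\alph*)}]
\item $a_*(\lH,\delta)\le300\,\sigma\,\ccE(\lH,\delta)$;
\item $\displaystyle a_*(\lZ,\delta)\lesssim\sigma\,\ccE(\lZ,\delta)\,\log\log\Big(e^e+\frac{\log s}{\log(1/\delta)}\Big)$.
\end{enumerate}
\end{theorem}

The complexity is computed for the same family $\ccS$ over which recovery is required. In particular, supports of size $2s$ do not enter, and they may be linearly dependent. The last factor in (b) is bounded when $\delta\le1/s$, and it is $O(\log\log\log s)$ for every $\delta\le1/4$. We have not tried to optimize the constants.

\subsection{Illustrative examples}

\paragraph{Sparse eigenvalue condition.}
Let $\ccS$ consist of all sets of size at most $s$. Suppose that $\norm{X_j}^2=n$ for all $j$, and that $\norm{Xh}^2\ge\kappa n\norm h^2$ for all $2s$-sparse $h$. Two members of $\cU$ then differ in at most $k:=4r(\cU)^2/(\kappa n)$ places. Hence $k\ge1$, $\abs\cU\le(3p)^k$ and $\lH(\cU)\le(3p)^{3k}$. On the other hand, the cones of the $2p$ patterns with one nonzero entry are within $\sqrt n$ of the origin. Thus
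\[
\frac{\log(2p/\delta)}{n}\le\ccE(\lH,\delta)^2\le\frac{12\log(3p/\delta)}{\kappa n},
\]
which gives the classical rate.

\paragraph{Equicorrelated design.}
For the same family, let $p\ge2$ and $X^\top X/n=(1-\varrho)I_p+\varrho\one\one^\top$ with $0\le\varrho<1$. We may take $\kappa=1-\varrho$, and all columns are within $\{n(1-\varrho)\}^{1/2}$ of their average. Therefore $\ccE(\lH,\delta)^2\asymp\log(p/\delta)/\{n(1-\varrho)\}$.

\paragraph{One change point.}
Let $p=n\ge2$, let $X_j$ be the indicator of $\{j,\dots,n\}$, and let $\ccS$ consist of the singletons. Cones with indices $j\ne k$ are at distance at least $\abs{j-k}^{1/2}$, with equality for equal signs. The two cones with the same index are at distance at least $2$. It follows that $r(\cU)^2\ge\abs\cU/16$ and $\ccE(\lH,\delta)^2\asymp\log(1/\delta)$. The factor $\log p$ disappears.

\paragraph{A design on which least squares is not optimal.}
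In the next design, two groups of features span orthogonal spaces, and the features within each group nearly sum to zero. All columns have the same norm.

\begin{proposition}
\label{prop:bss}
Let $n=p=2s$ and $X=\diag(G,G)$, where $G=I_s-(1-1/s)\one\one^\top/s$. Let $\ccS$ consist of all sets of size $s$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\ccE(\lH,\delta)\asymp\{s\log(s/\delta)\}^{1/2}$.
\item Let $s\to\infty$ and $a=o(\sigma s^{3/4})$. If $\beta$ equals $a$ on the first group and $0$ on the second, then BSS and constrained BSS each select a wrong support with probability at least $1/2-o(1)$.
\end{enumerate}
\end{proposition}

The failure is caused by the term of the residual sum of squares that is quadratic in the noise. This is the term that \citet{roy} control through the spurious projections. By Theorem~\ref{thm:suff}, the best selector avoids its cost on this design.

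\subsection{Necessary condition}

\begin{theorem}[Necessity]
\label{thm:nec}
In model \eqref{eq:model}, for every $X$, $\ccS$, $\delta\in(0,1/4]$ and $\ell\in\{\lH,\lZ\}$,
\[
a_*(\ell,\delta)\ge\tfrac14\,\sigma\,\ccE(\ell,\delta).
\]
\end{theorem}

Together, Theorems~\ref{thm:suff} and~\ref{thm:nec} determine $a_*(\lH,\delta)$ up to a universal constant. They do the same for $a_*(\lZ,\delta)$ when $\delta\le\min(1/4,1/s)$. If the sparsity is only bounded above, dropping the signs does not make the problem easier.

\begin{corollary}[Support recovery]
\label{cor:support}
Suppose that every subset of a member of $\ccS$ belongs to $\ccS$. Consider estimators $\hat S$ of $S=\supp(\beta)$, and either of the requirements
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\sup_{\beta\in\Theta(a)}\E_\beta\abs{\hat S\triangle S}\le\delta$, where $\delta\le1/4$;
\item $\sup_{\beta\in\Theta(a)}\pr_\beta(\hat S\ne S)\le\delta$, where $\delta\le1/(4s)$.
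\end{enumerate}
In both cases, the infimum of the values of $a$ for which the requirement can be met is of order $\sigma\,\ccE(\lH,\delta)$, with universal constants.
\end{corollary}

\subsection{Selection among convex sets}
Theorem~\ref{thm:suff} follows from a result that does not involve regression. It says that one can select among convex sets whenever slight enlargements of them are not crowded. The enlargements are taken only in directions parallel to each set.

\begin{theorem}
\label{thm:convex}
Let $K_1,\dots,K_M\subseteq\R^n$ be nonempty and convex. For each $j$, let $V_j\supseteq K_j-K_j$ be a linear subspace with orthogonal projection $\Pi_j$. Let $B_j\subseteq V_j$ be closed, convex and symmetric, with $\pr(\Pi_j\xi\in B_j)\ge1/2$. Fix an integer $m\ge1$ and sets
\begin{equation}
\label{eq:enlarge}
L_j\supseteq K_j+2\sigma\,3^{1-m}B_j .
\end{equation}
Put $\tau:=102\,m\sigma$ and $Z:=\sup_{x\in\R^n}\sum_{j}\exp\{-d(x,L_j)^2/\tau^2\}$. Then there is a randomized rule $\hat J$, based on $y=\mu+\sigma\xi$, such that
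\[
\E_\mu\exp\big\{d(L_{\hat J},L_j)^2/(4\tau^2)\big\}\le2Z^{1/3}\qquad\text{for all }j\in[M]\text{ and }\mu\in K_j .
\]
\end{theorem}

\begin{remark}
\label{rem:dilate}
The same conclusion holds if \eqref{eq:enlarge} is replaced by $L_j\supseteq K_j+3^{-m}(K_j-K_j)$.
\end{remark}

Here is the idea of the proof, for $m=1$. By the minimax theorem we may assume that the label $J$ and the mean $\mu$ are drawn from a known prior. We fit a Gaussian location mixture to the law of the data, using components much wider than the noise, and draw a component centre $C$ from its posterior. The optimality of the fit makes the data sub-Gaussian around $C$. Learning $J$ can therefore move the conditional mean of the data only a short way from $C$, by an amount governed by the uncertainty in $J$. If $C$ were independent of the noise, that conditional mean would lie in $K_J$. Much uncertainty would then force many sets to crowd around $C$.

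The difficulty is that $C$ does depend on the noise. Stein's identity expresses the resulting bias through a Markov operator, and the equation so obtained can be solved by a Neumann series. The solution shows that the bias orthogonal to $V_J$ is harmless. The bias along $V_J$ is absorbed by the enlargement. For $m>1$, we use $m$ noisier copies of the data and extrapolate to zero noise, which reduces this last bias geometrically in $m$.

Several ingredients are classical. The optimality condition is that of nonparametric maximum likelihood \citep{lindsay} and of rate-distortion theory \citep{csiszar}. The integration by parts is from \citet{stein}. Splitting one Gaussian observation into independent copies is now called data fission \citep{leiner}. Extrapolation in the noise level is Richardson's method, as used in SIMEX \citep{cook}. Decompositions of a measure into concentrated pieces appear in \citet{austin}, and rate-distortion couplings are used to study suprema of random processes by \citet{liuzadik}.

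\section{Conclusion}
Under Gaussian noise of known variance, one geometric quantity determines the signal strength needed for exact recovery in expected Hamming loss, for every fixed design. BSS does not always attain this limit. Several questions remain open. We do not know whether the triple logarithm in Theorem~\ref{thm:suff}(b) can be removed at a fixed error probability. For families that are not closed under subsets, our lower bound concerns the sign vector, and the support alone may be easier to find. Finally, the selector is not explicit, and it would be valuable to have a simple criterion with the same guarantee.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section*{Supplementary sections}

\section{Proofs of the results for the linear model}
\label{sec:proofs}

This section uses Theorem~\ref{thm:convex}, which is proved independently in Section~\ref{sec:convexproof}.

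\subsection{Proof of Proposition \ref{prop:oracle}}

Suppose that $X_Sh=0$ with $h_j=2$. Take $b\in\R^S$ with $b_j=1$ and all other entries large and positive. Then $b$ and $b-h$ have the same image, satisfy the $\beta$-min condition at level $1$, and have different signs. The complexity would be infinite. Hence $X_S$ has full column rank.

Fix a nonempty $S\in\ccS$, and let $v_j$, $j\in S$, be the columns of $X_S(X_S^\top X_S)^{-1}$. The coefficients of $z\in\col(X_S)$ are $\ip{v_j}{z}$, and the norm in \eqref{eq:w} is $\max_j\abs{\ip{v_j}{\xi}}$.

\paragraph{Part (a).}
Say that two or more distinct sets $A_i\subseteq S$ form a \emph{configuration of radius $r$} if there are $b\in\R^S$ and $z_i\in\col(X_S)$ with $\norm{z_i}\le r$ such that
\[
b_j-\ip{v_j}{z_i}=0\ \text{ for }j\in A_i,\qquad b_j-\ip{v_j}{z_i}\ge2\ \text{ for }j\in S\setminus A_i .
\]

\begin{lemma}
\label{lem:config}
Let $X_S$ have full column rank and let $E>0$. Suppose that every configuration of radius $r$ satisfies $\log(4\sum_{i,k}\abs{A_i\triangle A_k})\le E^2r^2$. Then $\pr(\max_j\abs{\ip{v_j}\xi}>12E)\le1/4$.
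\end{lemma}

\begin{proof}
Fix $t>0$ such that $I:=\{j:\norm{v_j}\ge t\}$ has size $N\ge1$. Put $\hat v_j=v_j/\norm{v_j}$. Let $F$ be a maximal subset of $I$ such that $\ip{\hat v_j}{\hat v_k}\le1/2$ for distinct $j,k\in F$. By maximality, the sets $I_k:=\{j\in I:\ip{\hat v_j}{\hat v_k}>1/2\}$, $k\in F$, cover $I$. In both cases below, the unspecified entries of $b$ are taken large and positive.

\emph{Case 1: some $I_k$ has size at least $\sqrt N$.} Take $z_1=(4/t)\hat v_k$, $z_2=0$, and $b_j=\ip{v_j}{z_1}\ge2$ for $j\in I_k$. Then $I_k$ and $\varnothing$ form a configuration of radius $4/t$.

\emph{Case 2: every $I_k$ has size less than $\sqrt N$.} Then $\abs F>\sqrt N$, so $\abs F\ge2$. For $j,k\in F$, take $z_k=(4/t)\hat v_k$ and $b_j=(4/t)\norm{v_j}$. We have
\[
b_j-\ip{v_j}{z_k}=(4/t)\norm{v_j}\big(1-\ip{\hat v_j}{\hat v_k}\big),
\]
which is $0$ for $j=k$ and at least $2$ otherwise. So the singletons $\{k\}$, $k\in F$, form a configuration of radius $4/t$.

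In both cases the sum of the symmetric differences is at least $2\sqrt N$. Hence $\log(64N)\le32E^2/t^2$. Apply this with $t=t_k$, the $k$th largest of the norms $\norm{v_j}$, for which $N\ge k$. A union bound gives
\[
\pr\Big(\max_j\abs{\ip{v_j}\xi}>12E\Big)\le\sum_k e^{-72E^2/t_k^2}\le\sum_{k\ge1}(64k)^{-2}\le\frac14 .\qedhere
\]
\end{proof}

Given a configuration of radius $r$, the point $X_S(b-\one)-z_i$ lies in the cone of the pattern that equals $-1$ on $A_i$ and $+1$ on $S\setminus A_i$. These patterns form a set $\cU$ with $r(\cU)\le r$ and $\lH(\cU)=\sum_{i,k}\abs{A_i\triangle A_k}$. Since $\delta\le1/4$, Lemma~\ref{lem:config} applies with $E=\ccE(\lH,\delta)$. This proves (a).

\paragraph{Part (b).}
Put $E=\ccE(\lZ,\delta)$ and $D=\max_j\norm{v_j}$. The vectors $z_1=2v_j/\norm{v_j}^2$ and $z_2=0$ show that $\{j\}$ and $\varnothing$ form a configuration of radius $2/\norm{v_j}$. Hence
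\begin{equation}
\label{eq:D}
D\sqrt{\log(1/\delta)}\le2E,\qquad\text{and in particular}\quad D^2\le3E^2 .
\end{equation}

Next let $\epsilon>0$, $\alpha\ge0$ and $v_0\in\col(X_S)$. Let $F\subseteq S$ be such that, for distinct $j,k\in F$,
\[
\norm{v_j-v_k}>\epsilon,\qquad\norm{v_k-v_0}\le2\epsilon,\qquad\alpha\le\norm{v_k}^2\le\alpha+\epsilon^2/2 .
\]
For $j,k\in F$, set
\[
z_k=8\epsilon^{-2}(v_k-v_0),\qquad b_j=-1+4\epsilon^{-2}\big(\norm{v_j-v_0}^2+\alpha-\norm{v_0}^2\big),
\]
and take $b_j$ large for $j\in S\setminus F$. Expanding the squares gives
\[
b_j-\ip{v_j}{z_k}=-1+4\epsilon^{-2}\big(\norm{v_j-v_k}^2+\alpha-\norm{v_k}^2\big).
\]
This is at most $-1$ for $j=k$ and at least $1$ for $j\ne k$. Thus $\abs F$ different cones come within $16/\epsilon$ of $X_Sb$, and $\log\abs F\le256E^2/\epsilon^2$.

The range $[0,D^2]$ is covered by at most $1+2D^2/\epsilon^2\le\exp(6E^2/\epsilon^2)$ intervals of length $\epsilon^2/2$. So any $\epsilon$-separated subset of $\{v_j\}$ in a ball of radius $2\epsilon$ has at most $\exp(262E^2/\epsilon^2)$ elements. Let $\mathcal N(\epsilon)$ be the least number of $\epsilon$-balls, centred in $\col(X_S)$, that cover $\{v_j\}$. We have shown that $\mathcal N(\epsilon)\le\mathcal N(2\epsilon)\exp(262E^2/\epsilon^2)$. Since $\mathcal N(\epsilon)=1$ for $\epsilon\ge D$, iteration gives
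\[
\log\mathcal N(\epsilon)\le\min\{\log s,\ 350E^2/\epsilon^2\}.
\]
Dudley's entropy bound \citep[Theorem 8.1.3]{vershynin} now yields
\[
\E\max_j\abs{\ip{v_j}\xi}\lesssim D+\int_0^D\sqrt{\log\mathcal N(\epsilon)}\,\mathrm d\epsilon\lesssim E\log\Big(e+\frac{D\sqrt{\log s}}{E}\Big).
\]
Part (b) follows from \eqref{eq:D} and Markov's inequality.\qed

\subsection{Proof of Theorem \ref{thm:suff}}

Write $\ccE=\ccE(\ell,\delta)$, which we may assume finite. We claim that, for every integer $m\ge1$,
\begin{equation}
\label{eq:master}
a_*(\ell,\delta)\le a:=\sigma\max\{300\,m\,\ccE,\ 4\cdot3^{1-m}w\}.
\end{equation}
Part (a) follows from \eqref{eq:master} with $m=1$ and Proposition~\ref{prop:oracle}(a). For part (b), take the smallest $m\ge1$ with $3^{m-1}\ge w/\ccE$ and use Proposition~\ref{prop:oracle}(b).

To prove the claim, apply Theorem~\ref{thm:convex} with the patterns as labels. For a pattern $u$ with support $S$, take
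\[
K_u=a\cK_u,\qquad V_u=\col(X_S),\qquad B_u=\{X_Sb:\norm b_\infty\le w\},\qquad L_u=(a/2)\cK_u .
\]
For $u=0$, all four sets are $\{0\}$. The condition on $B_u$ is \eqref{eq:w}. The inclusion \eqref{eq:enlarge} holds because $2\sigma3^{1-m}w\le a/2$. Moreover $a/(2\tau)\ge\sqrt2\,\ccE$, so every set $\cU$ of at least two patterns satisfies
\begin{equation}
\label{eq:spread}
\exp\big\{(a/2)^2r(\cU)^2/\tau^2\big\}\ge\{\ell(\cU)/\delta\}^2 .
\end{equation}

Fix $x\in\R^n$ and $k\ge2$, and let $\cU$ index the $k$ sets $L_u$ nearest to $x$. The $k$th smallest distance is at least $(a/2)r(\cU)$, and $\ell(\cU)\ge k(k-1)$. By \eqref{eq:spread},
\[
Z\le1+\sum_{k\ge2}\frac{\delta^2}{k^2(k-1)^2}\le2,\qquad\text{so}\quad 2Z^{1/3}\le3 .
\]
For $u\ne v$ we have $d(L_u,L_v)=a\,r(\{u,v\})$, and \eqref{eq:spread} gives
\[
\exp\big\{d(L_u,L_v)^2/(4\tau^2)\big\}\ge\{2\ell(u,v)/\delta\}^2\ge16\,\ell(u,v)/\delta .
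\]
The rule $\hat J$ of Theorem~\ref{thm:convex} therefore has $\E_\beta\,\ell(\hat J,\sgn\beta)\le3\delta/16$ on $\Theta(a)$.

To remove the randomization, let $\hat u(y)$ be a pattern $v$ that minimizes $\E\{\ell(v,\hat J)\mid y\}$. The triangle inequality gives $\ell(\hat u,u)\le2\E\{\ell(\hat J,u)\mid y\}$ for every pattern $u$. So $\hat u$ has risk at most $\delta$.\qed

\subsection{Proof of Proposition \ref{prop:bss}}

(a) For $h\in\R^{2s}$, let $\bar h_1,\bar h_2$ be its averages over the two groups, and let $h^\perp$ be $h$ with these averages subtracted. Then
\[
\norm{Xh}^2=\norm{h^\perp}^2+(\bar h_1^2+\bar h_2^2)/s .
\]
The two patterns that are constant on the first group and zero on the second have cones within $s^{-1/2}$ of the origin. This gives $\ccE(\lH,\delta)^2\ge s\log(2s/\delta)$.

For the upper bound, fix $\cU$ with $N\ge2$ members and let $r>r(\cU)$. Note that $\lH(\cU)\le2sN^2$ and $N\le9^s$. If $r\ge1/4$, then $r^{-2}\log\{\lH(\cU)/\delta\}\lesssim s+\log(1/\delta)$.

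Suppose that $r<1/4$. Choose $\beta^u\in\Theta(1)$ with sign $u$, for $u\in\cU$, so that the means $X\beta^u$ lie in a ball of radius $r$. For $u\ne v$, the difference $h=\beta^u-\beta^v$ has $\norm h_\infty\ge1$ and $\norm{h^\perp}\le2r<1/2$. Hence
\[
1/2<\max(\abs{\bar h_1},\abs{\bar h_2})\le2r\sqrt s .
\]
The pairs of group averages of the $\beta^u$ are thus more than $1/2$ apart in the maximum norm, and they lie in a square of side $2r\sqrt s$. It follows that $r^2s\ge1/16$ and $N\le(1+4r\sqrt s)^2\le64r^2s$. Therefore
\[
r^{-2}\log\{\lH(\cU)/\delta\}\le r^{-2}\{\log(2s/\delta)+2\log(64r^2s)\}\lesssim s\log(s/\delta).
\]
Let $r\downarrow r(\cU)$.

(b) Take $\sigma=1$, and split the noise into the two groups as $(\xi_1,\xi_2)$. Every fit supported on the first group has residual sum of squares at least $\norm{\xi_2}^2$. On the second group, use the coefficients $b=\xi_2-\bar\xi_2\one+(a+\norm{\xi_2})\one$, which are all at least $a$. Their residual sum of squares is
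\[
\big\lVert\xi_1+(a/s)\one\big\rVert^2+s\big\{\bar\xi_2-(a+\norm{\xi_2})/s\big\}^2=\norm{\xi_1}^2+O_\pr(1+a^2/s).
\]
The remainder is $o_\pr(\sqrt s)$, while $(\norm{\xi_1}^2-\norm{\xi_2}^2)/\sqrt s$ converges in law to $\mathsf N(0,4)$. With probability $1/2-o(1)$, this fit is better than every fit on the true support.\qed

\subsection{Proof of Theorem \ref{thm:nec}}

Let $\hat u$ have risk at most $\delta$ on $\Theta(a)$. Fix $\cU$ with $N\ge2$ members, let $r>r(\cU)$, and put $t=ar/\sigma$. There are $x\in\R^n$ and means $\mu_u\in a\cK_u$ with $\norm{\mu_u-x}\le t\sigma$ for all $u\in\cU$.

Let $u,v\in\cU$ attain the largest pairwise loss, and call this loss $h\ge1$. By the triangle inequality, the risks at $\mu_u$ and $\mu_v$ add up to at least $h$ times the integral of the minimum of the two densities. That integral is $2\bar\Phi(\norm{\mu_u-\mu_v}/2\sigma)\ge2\bar\Phi(t)$. Hence $\bar\Phi(t)\le\delta/h$, and Lemma~\ref{lem:tail} gives
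\begin{equation}
\label{eq:two}
\log(h/\delta)\le4t^2 .
\end{equation}

The event $\{\hat u=u\}$ has probability at least $1/2$ under the mean $\mu_u$. By the Neyman--Pearson lemma, it has probability at least $\bar\Phi(t)$ under the mean $x$. These $N$ events are disjoint, so $\bar\Phi(t)\le1/N$. By Lemma~\ref{lem:tail},
\begin{equation}
\label{eq:many}
\log N\le4t^2\qquad\text{if }N\ge4 .
\end{equation}
For $N\le3$, the same bound follows from \eqref{eq:two}. Since $\ell(\cU)\le N^2h$, we get $\log\{\ell(\cU)/\delta\}\le12t^2$. Letting $r\downarrow r(\cU)$ and maximizing over $\cU$ gives $a\ge\sigma\ccE(\ell,\delta)/\sqrt{12}$.\qed

\subsection{Proof of Corollary \ref{cor:support}}

The upper bound follows from Theorem~\ref{thm:suff}(a). For the lower bound, let $\hat S$ meet (i) or (ii) at level $a$, and put $E=5a/\sigma$.

The proof of Theorem~\ref{thm:nec} applies to $\hat S$ without change when the members of $\cU$ have pairwise distinct supports. For such $\cU$ it gives
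\begin{equation}
\label{eq:unsigned}
\log\Big\{\delta^{-1}\sum_{u,v\in\cU}\abs{\supp(u)\triangle\supp(v)}\Big\}\le E^2r(\cU)^2 .
\end{equation}
In case (ii) we have used that each symmetric difference has size at most $2s\le1/\delta$, which at most doubles the logarithm.

Every $X_S$ has full column rank. Otherwise we could move along a null vector and set one coefficient to zero while the others stay large, contradicting \eqref{eq:unsigned}. In a configuration of radius $r$, the point $X_Sb-z_i$ lies in the cone of the positive pattern with support $S\setminus A_i\in\ccS$. So \eqref{eq:unsigned} verifies the hypothesis of Lemma~\ref{lem:config}. With probability at least $3/4$, the least squares error on the true support is therefore at most $12E\sigma=60a$ in every coordinate.

Now attach the least squares signs to $\hat S$. On $\Theta(61a)$, the resulting selector is correct with probability at least $1/2$. This is all that \eqref{eq:many} requires. Hence every set $\cU$ of at least four patterns satisfies
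\begin{equation}
\label{eq:count}
\log\abs\cU\lesssim(a/\sigma)^2r(\cU)^2 .
\end{equation}

Finally, let $\beta,\beta'\in\Theta(1)$ have signs $u\ne v$. Wherever their entries have opposite signs, replace $(\beta_j,\beta_j')$ by $(\beta_j-\beta_j',0)$. The new vectors are in $\Theta(1)$ and have the same difference, and their supports differ in $\lH(u,v)$ places. By \eqref{eq:unsigned},
\[
\log\{\lH(u,v)/\delta\}\le E^2r(\{u,v\})^2 .
\]
This also gives \eqref{eq:count} when $\abs\cU\le3$. Combining the two bounds as in the proof of Theorem~\ref{thm:nec} yields $\ccE(\lH,\delta)\lesssim a/\sigma$.\qed

\section{Proof of Theorem \ref{thm:convex}}
\label{sec:convexproof}

\paragraph{Step 1: reductions.}
By scaling, assume that $\sigma=1/2$. Then $\tau=51m$ and $L_j\supseteq K_j+\gamma B_j$, where $\gamma:=3^{1-m}$.

A randomized rule is a vector of $M$ nonnegative functions in $L^\infty(\R^n)$ that sum to one. The rules form a convex, weak$^*$ compact set, and the risk at each pair $(j,\mu)$ is affine and weak$^*$ continuous. By the minimax theorem \citep{fan}, the minimax risk is attained and equals the supremum of the Bayes risks over finitely supported priors. So fix a finitely supported law for $(J,\mu)$ with $\mu\in K_J$. It suffices to construct a random point $A\in\R^n$, using $y$ and independent randomness, such that
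\begin{equation}
\label{eq:goal}
\Omega:=\E\exp\{d(A,L_J)^2/\tau^2\}\le2Z^{1/3}.
\end{equation}
Indeed, if $L_{\hat J}$ is a set nearest to $A$, then $d(L_{\hat J},L_J)\le2d(A,L_J)$.

For $k\in[m]$, put
\[
\sigma_k:=2k-1,\qquad\lambda:=36m^2,\qquad\varepsilon_k:=\sigma_k^2/\lambda<1/9 .
\]
Since $\sum_k\sigma_k^{-2}\le\pi^2/8<\sigma^{-2}$, the Cauchy--Schwarz inequality shows that $\diag(\sigma_k^2)-\sigma^2\one\one^\top$ is positive semidefinite. By adding Gaussian noise to $m$ copies of $y$, we can therefore generate
\[
Y=(Y^1,\dots,Y^m)\in\R^{mn},\qquad Y^k=\mu+\sigma_k\xi^k,
\]
where the $\xi^k$ are standard Gaussian vectors, independent of each other and of $(J,\mu)$.

\paragraph{Step 2: a mixture fitted at an inflated noise level.}
Let $\phi(z)=\exp\{-\norm z^2/(2\lambda)\}$ on $\R^{mn}$. For a measure $Q$ of mass at most one, put $F_Q(z)=\int\phi(z-c)\,Q(\mathrm dc)$. Choose $Q$ to maximize $\E\log F_Q(Y)$.

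A maximizer exists. The measures of mass at most one are vaguely compact, $F_Q(z)$ is vaguely continuous in $Q$, and $\log F_Q\le0$. So the objective is upper semicontinuous by Fatou's lemma. It is finite at a point mass, and hence a maximizer has mass one.

Write $F=F_Q$. Compare $Q$ with $(1-t)Q+t\delta_c$ and let $t\downarrow0$. Monotone convergence of the difference quotients gives
\begin{equation}
\label{eq:kkt}
\Psi(c):=\E\,\frac{\phi(Y-c)}{F(Y)}\le1\qquad\text{for every }c\in\R^{mn}.
\end{equation}
Since $\int\Psi\,\mathrm dQ=1$, equality holds for $Q$-almost every $c$.

Given $(J,\mu,Y)$, draw $C=(C^1,\dots,C^m)$ and $\widetilde C$ independently from the law $\phi(Y-c)Q(\mathrm dc)/F(Y)$. Then $C$ has law $Q$. The conditional law of $Y$ given $C=c$ has density $\phi(\cdot-c)/F$ with respect to the law of $Y$. By \eqref{eq:kkt}, for $Q$-almost every $c$ and all $h\in\R^{mn}$,
\begin{equation}
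\label{eq:subg}
\E\Big[\exp\Big\{\frac{\ip h{Y-c}}{\lambda}-\frac{\norm h^2}{2\lambda}\Big\}\,\Big|\,C=c\Big]=\Psi(c+h)\le1 .
\end{equation}
In particular $Y-C$, and therefore $C$, is integrable. Define
\[
q_j(C):=\pr(J=j\mid C),\qquad e=(e^1,\dots,e^m):=\E(Y-C\mid C,J).
\]
Restrict the expectation in \eqref{eq:subg} to the event $\{J=j\}$, apply Jensen's inequality, and take $h$ to be the value of $e$ at $(c,j)$. This gives
\begin{equation}
\label{eq:e}
\norm e^2\le2\lambda\log\{1/q_J(C)\}\qquad\text{almost surely}.
\end{equation}

\paragraph{Step 3: the bias as a Markov operator.}
For an integrable function $g$ of $(C,J)$, scalar or vector valued, define
\[
(Pg)(C,J):=\E\{g(\widetilde C,J)\mid C,J\}.
\]
The pairs $(C,J)$ and $(\widetilde C,J)$ have the same law. So $P$ is a contraction on $L^1$. It fixes functions of $J$ and commutes with $\Pi_J$. By Jensen's inequality,
\begin{equation}
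\label{eq:jensen}
\E\,\psi_J(P^ig)\le\E\,\psi_J(g)\qquad\text{for all }i\ge0\text{ and all convex }\psi_1,\dots,\psi_M\ge0 .
\end{equation}

Let $g$ be bounded and scalar, and put $\Gamma_j(z):=\int g(c,j)\phi(z-c)Q(\mathrm dc)/F(z)$. This function is bounded and smooth, and differentiation gives
\[
\nabla\Gamma_j(z)=\lambda^{-1}\,\E\{g(C,j)(C-\widetilde C)\mid Y=z\}.
\]
The gradient is integrable under the law of $Y$, because $C$ is integrable. Condition on $(J,\mu)$ and integrate by parts in $Y^k$ \citep{stein}. We obtain
\[
\E\{(Y^k-\mu)\,g(C,J)\}=\E\{(Y^k-\mu)\Gamma_J(Y)\}=\varepsilon_k\,\E\{g(C,J)(C^k-\widetilde C^k)\}.
\]
Put $\bar\mu:=\E(\mu\mid C,J)$ and $\eta^k:=\E(\xi^k\mid C,J)$. By convexity, $\bar\mu\in K_J$. Since $g$ was arbitrary,
\begin{equation}
\label{eq:stein}
C^k+e^k-\bar\mu=\sigma_k\eta^k=\varepsilon_k(I-P)C^k .
\end{equation}

We now solve for $C^k$. For a power series in $P$, let $\abs{\cdot}_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Define
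\[
R_k:=\{I-\varepsilon_k(I-P)\}^{-1}=\sum_{i\ge0}\frac{(-\varepsilon_k)^i}{(1-\varepsilon_k)^{i+1}}P^i,\qquad T_k:=I-R_k=-\varepsilon_k(I-P)R_k .
\]
The $i$th coefficient of $R_k$ is at most $(9/8)8^{-i}$ in absolute value. Hence $\abs{R_k}_1\le9/7$ and $\abs{T_k}_1\le2/7$. By \eqref{eq:stein} and $\sigma_1=1$,
\begin{equation}
\label{eq:solve}
C^k=R_k(\bar\mu-e^k),\qquad T_1\bar\mu=\bar\mu-C^1-R_1e^1=T_1e^1-\eta^1 .
\end{equation}

\paragraph{Step 4: extrapolation.}
Let $\omega_k:=\prod_{l\ne k}\varepsilon_l/(\varepsilon_l-\varepsilon_k)$, and define
\[
A:=\sum_{k=1}^m\omega_kC^k .
\]
This is a function of $C$ alone. For $m=1$ it is simply $C$. Put $T:=T_1\cdots T_m$ and $T':=T_2\cdots T_m$, with $T'=I$ when $m=1$. Lemma~\ref{lem:weights}, with $z=I-P$, gives $\sum_k\omega_kR_k=I-T$. Hence, by \eqref{eq:solve},
\begin{equation}
\label{eq:A}
A=\bar\mu-T\bar\mu-\sum_k\omega_kR_ke^k .
\end{equation}

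The key observation is that $T\bar\mu$ lies in $V_J$. To see this, fix points $x_j\in K_j$. The operator $T$ contains the factor $I-P$, so it annihilates $x_J$. It also commutes with $\Pi_J$, and $\bar\mu-x_J\in V_J$. Using the second identity in \eqref{eq:solve}, we get
\[
T\bar\mu=\Pi_JT\bar\mu=\Pi_JTe^1-T'\Pi_J\eta^1 .
\]
Thus only the component of the noise along $V_J$ appears, and \eqref{eq:A} becomes
\begin{equation}
\label{eq:decomp}
A=\bar\mu+f-\rho,\qquad f:=T'\Pi_J\eta^1,\qquad\rho:=\Pi_JTe^1+\sum_k\omega_kR_ke^k .
\end{equation}

\paragraph{Step 5: bounding the two errors.}
We have $\abs{T'}_1\le(2/7)^{m-1}\le\gamma$. So $f/\gamma$ is a convex combination, with nonrandom weights, of $0$ and the vectors $\pm P^i\Pi_J\eta^1$. The function $\psi_j(z)=\exp\{d(z,B_j)^2/4\}$ is convex and even, and it is smallest at $0$. By \eqref{eq:jensen} and Jensen's inequality,
\[
\E\,\psi_J(f/\gamma)\le\E\,\psi_J(\Pi_J\eta^1)\le\E\,\psi_J(\Pi_J\xi^1).
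\]
The vector $\xi^1$ is independent of $J$. Since $B_j$ has Gaussian measure at least $1/2$ in $V_j$, the Gaussian isoperimetric inequality \citep{borell} gives $\pr\{d(\Pi_j\xi^1,B_j)>t\}\le\bar\Phi(t)\le\frac12e^{-t^2/2}$ for $t\ge0$. Integrating this tail bound,
\begin{equation}
\label{eq:f}
\E\exp\{d(f/\gamma,B_J)^2/4\}\le3/2 .
\end{equation}

By Lemma~\ref{lem:weights} and the Cauchy--Schwarz inequality, $\sum_k\abs{\omega_k}\norm{e^k}\le\sqrt2\norm e$. The bound on the coefficients of $R_k$ does not depend on $k$, and $\abs T_1\le2/7$. Hence there are nonrandom $b_i\ge0$ with
\[
\norm\rho\le\sum_{i\ge0}b_iP^i\norm e,\qquad\sum_ib_i\le\frac{2+9\sqrt2}{7}\le\sqrt{9/2}.
\]
Convexity, \eqref{eq:jensen} and \eqref{eq:e} now give
\begin{equation}
\label{eq:rho}
\E\exp(4\norm\rho^2/\tau^2)\le\E\exp(18\norm e^2/\tau^2)\le\E\,q_J(C)^{-1/2},
\end{equation}
because $36\lambda/\tau^2=1296/2601<1/2$.

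\paragraph{Step 6: closing the loop.}
Since $\bar\mu+\gamma B_J\subseteq L_J$ and $\gamma\le1$, \eqref{eq:decomp} implies
\[
d(A,L_J)^2\le2\norm\rho^2+2\,d(f/\gamma,B_J)^2 .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:f} and \eqref{eq:rho},
\begin{equation}
\label{eq:loop1}
\Omega^2\le\tfrac32\,\E\,q_J(C)^{-1/2}=\tfrac32\,\E\sum_j\sqrt{q_j(C)} .
\end{equation}
In particular $\Omega$ is finite. Put $G_j:=d(A,L_j)^2/\tau^2$, which is a function of $C$. Then $\sum_je^{-G_j}\le Z$ and $\E\sum_jq_j(C)e^{G_j}=\Omega$. Therefore
\begin{equation}
\label{eq:loop2}
\E\sum_j\sqrt{q_j(C)}\le\E\Big\{\sum_jq_j(C)e^{G_j}\sum_ie^{-G_i}\Big\}^{1/2}\le(Z\Omega)^{1/2}.
\end{equation}
Combining \eqref{eq:loop1} and \eqref{eq:loop2} gives $\Omega\le(3/2)^{2/3}Z^{1/3}$. This proves \eqref{eq:goal}.\qed

\paragraph{Proof of Remark \ref{rem:dilate}.}
The coefficients of $T$ sum to zero, and $\abs T_1\le3^{-m}$. Each $P^i\bar\mu$ lies in the convex hull of the finitely many atoms of the prior in $K_J$. Hence $-T\bar\mu\in3^{-m}(K_J-K_J)$. By \eqref{eq:A}, $d(A,L_J)\le\norm{\sum_k\omega_kR_ke^k}$. The bound \eqref{eq:rho} holds for this vector too, and Step 6 applies with $f=0$.\qed

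\section{Technical lemmas}

\begin{lemma}
\label{lem:tail}
If $\bar\Phi(t)\le\alpha\le1/4$, then $\log(1/\alpha)\le4t^2$.
\end{lemma}

\begin{proof}
We have $\bar\Phi(0.6)>1/4>e^{-4(0.6)^2}$, so $t>0.6$. By the standard bound on Mills' ratio, the normal hazard rate at $x>0$ is at most $x+1/x$. Hence $\log\bar\Phi(x)+4x^2$ is increasing for $x\ge0.6$, and $\alpha\ge\bar\Phi(t)\ge e^{-4t^2}$.
\end{proof}

\begin{lemma}
\label{lem:weights}
Let $\varepsilon_k=(2k-1)^2/\lambda$ and $\omega_k=\prod_{l\in[m]\setminus\{k\}}\varepsilon_l/(\varepsilon_l-\varepsilon_k)$ for $k\in[m]$. Then $\sum_k\omega_k^2\le2$, and
\[
1-\sum_{k=1}^m\frac{\omega_k}{1-\varepsilon_kz}=\prod_{k=1}^m\frac{-\varepsilon_kz}{1-\varepsilon_kz}.
\]
\end{lemma}

\begin{proof}
The right side is a rational function that tends to $1$ at infinity and has simple poles at the points $1/\varepsilon_k$. Multiplying it by $1-\varepsilon_kz$ and setting $z=1/\varepsilon_k$ gives $-\omega_k$. So the identity is its partial fraction expansion.

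For the bound, write $t=2k-1$. Then $1/\abs{\omega_k}$ is the product of $\abs{1-t^2/(2l-1)^2}$ over $l\in[m]\setminus\{k\}$. The corresponding factors with $l>m$ lie in $(0,1)$, so including them decreases the product. Euler's formula $\cos(\pi x/2)=\prod_{l\ge1}\{1-x^2/(2l-1)^2\}$ gives
\[
\frac1{\abs{\omega_k}}\ge\lim_{x\to t}\Big|\frac{\cos(\pi x/2)}{1-x^2/t^2}\Big|=\frac{\pi t}{4}.
\]
Hence $\sum_k\omega_k^2\le(16/\pi^2)\sum_{k\ge1}(2k-1)^{-2}=2$.
\end{proof}

\end{document}
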